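# Number of Connected Components in a Graph: Patterns on Just Over Half the Vertices Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of the number of connected components from a sampled subgraph are built from counts of small patterns. We ask how large the patterns must be before their counts determine this number exactly, with no assumption on the graph. For all sufficiently large $n$, we prove that the answer for $n$-vertex graphs is exactly $\lfloor n/2\rfloor+1$. In particular, the conjecture of Spinoza and West on recognizing connectedness holds for large $n$. The best previous bound we know of is about $0.9n$. The proof combines a contraction that creates a spectral gap, exact tests modulo a large prime, and a stability argument that reduces any counterexample to a nearly spanning cycle.

## 1 Introduction

Suppose a graph is observed through the subgraph induced on $\ell$ uniformly sampled vertices. The distribution of the observation is described by the number of times each $\ell$-vertex graph occurs as an induced subgraph. If two graphs have the same counts, no estimator can tell them apart, however many unlabelled samples it receives. A basic question about any global property is therefore whether these counts determine it.

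For the number of connected components $\mathrm{cc}(G)$, small patterns are not enough. A long path has the same small patterns as a shorter path together with a cycle. We show that no other graphs are harder to distinguish than these.

**Problem statement and approach.** The *$\ell$-deck* of $G$ is the multiset of its unlabelled $\ell$-vertex induced subgraphs. We seek the least $\ell$ for which the $\ell$-deck of every $n$-vertex graph determines $\mathrm{cc}(G)$.

A copy of a connected graph $C$ is a component exactly when it has no outside neighbor. The deck gives the first $\ell-|C|$ moments of the number of outside neighbors. These moments alone do not suffice when $C$ is large, because there may be exponentially many copies. We handle three situations separately.

1. Components in which all balls grow quickly are counted by the trace of a polynomial in a random walk matrix.
2. A component containing a slowly growing ball is detected by a polynomial over a finite field, provided its size is somewhat below $\ell$.
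3. In the remaining case, a connected graph has the same deck as a graph with two nearly equal components. We determine the geometry of such a pair and exclude it by an exact count.

**Related work.** Frank [4] estimated $\mathrm{cc}(G)$ for forests and unions of cliques, and Klusowski and Wu [9] treated chordal graphs. Khetan, Shah and Oh [8] approached general graphs by expressing traces of polynomials in the Laplacian through pattern counts. Their guarantee requires a spectral gap. Section 3 builds on their idea.

The exact question belongs to graph reconstruction. Manvel [11] showed that the $(n-2)$-deck determines connectedness for $n\ge6$. Spinoza and West [14] showed that the $\lfloor n/2\rfloor$-deck does not, and proposed that $\lfloor n/2\rfloor+1$ suffices for $n\ge6$; this is recorded as a conjecture in [5]. Kostochka, Nahvi, West and Zirlin [10] proved the case of forests. For general graphs, Groenland, Johnston, Scott and Tan [5] showed that $\ell\ge9n/10$ suffices, with a slightly better constant for large $n$.

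**Contributions.** We prove the conjectured threshold, with no error term, for all large $n$. We prove it for the number of components and not only for connectedness. No condition on degrees, induced cycles or the spectrum is needed.

## 2 Functions of the pattern counts

Graphs are finite and simple, and *copy* means induced copy. For a vertex set $S$, let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and let $N[S]=S\cup N(S)$. Let $B_i(x)$ be the ball of radius $i$ about $x$, and $b_i(x)=|B_i(x)|$. The *$i$-type* of $x$ is the isomorphism class of the rooted graph induced on $B_i(x)$. A *geodesic* is a shortest path. A cycle is *isometric* if distances along it equal distances in the graph. We omit rounding where it is harmless.

The *pattern* of a tuple of vertices records which entries are equal and which are adjacent. Write $G\equiv H$ if $G$ and $H$ have equally many copies of every graph on at most $\ell$ vertices. By Kelly's lemma [7], two $n$-vertex graphs with the same $\ell$-deck satisfy $G\equiv H$. Every pattern with at most $\ell$ distinct entries is then realized by equally many tuples in both graphs.

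Throughout Sections 2–4, $G\equiv H$ have $n$ vertices, $n/2<\ell\le n$, and $n$ is large.

**Lemma 1** ([6, 2]). *For $t\ge1$ there is a real polynomial $P$ of degree $O(\sqrt{nt})$ with $P(0)=1$ and $|P(j)|\le e^{-t}$ for $j=1,\dots,n$.*

The following is the moment argument of [5].

**Proposition 1.** *There is an absolute $\delta>0$ such that $G$ and $H$ have the same components of size at most $\delta n$, with multiplicities.*

*Proof.* Let $C$ be connected with $k\le\delta n$ vertices. The number $|N(S)|^j$ counts extensions of $S$ by $j$ vertices. Hence
$$\sum_{S\text{ a copy of }C}P(|N(S)|)\quad\text{is the same in $G$ and $H$ whenever }\deg P\le\ell-k.\tag{1}$$
Apply Lemma 1 with $e^t=4\binom nk$. For small $\delta$ the degree is at most $\ell-k$. Each sum is within $1/4$ of the number of components isomorphic to $C$. ∎

## 3 Creating a spectral gap

A *procedure* builds a tuple of vertices in steps. At each step it uses its own randomness and the history of patterns so far to specify the allowed patterns for the tuple extended by two entries. It receives a uniformly random allowed ordered pair, or is told that none exists. Its output is a function of its randomness and this history.

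**Lemma 2.** *Let $T=n/\log^7n$. If a procedure takes at most $T$ steps and its output has absolute value at most $n^T$, then its expected outputs on $G$ and $H$ differ by $o(1)$.*

Set $K=\log^{30}n$ and $R_*=\lfloor n^{1/4}\rfloor$. A vertex $x$ is *thin* if some vertex is at distance exactly $R_*$ from it and $b_{R_*}(x)\le KR_*$.

**Proposition 2.** *If at most one component of $G$ contains a thin vertex, then $\mathrm{cc}(G)\le\mathrm{cc}(H)$.*

The procedure behind this contracts the dense regions and identifies a sample of thin vertices. The resulting graph has a large enough spectral gap for a trace formula. Proofs are in Sections A.1 and A.2.

## 4 Exact tests for thin components

**Proposition 3.** *Fix $\varepsilon>0$ and let $n$ be large in terms of $\varepsilon$. Let $C$ be a connected graph with a thin vertex and $|C|\le\ell-\varepsilon n$. Then $G$ and $H$ have equally many components isomorphic to $C$.*

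The idea is to explore a copy of $C$ outward from a root. The first radius at which an outside neighbor appears, and the number of such neighbors, depend only on the image of the root. One linear factor therefore eliminates all copies with that root image, even if there are exponentially many. Section A.4 shows how to eliminate all unwanted copies with total degree at most $\varepsilon n$.

We also need a geometric fact. A *$u$-tripod* with center $z$ consists of a geodesic of length $2u$ with midpoint $z$, and a vertex whose distances to $z$ and to the geodesic both equal $u$.

**Lemma 3.** *A connected graph with diameter at least $100u$ and no $u$-tripod contains a geodesic or an isometric cycle that is within distance $10u$ of every vertex.*

We call this path or cycle a *spine*. The *projection* $\pi(v)$ is a nearest spine vertex to $v$. Projection changes distances by at most $20u$. This use of tripods is inspired by Benjamini, Finucane and Tessera [1]. The proof is in Section A.3.

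## 5 Main results

**Theorem 4.** *There is an $n_0$ such that, for every $n\ge n_0$, any two $n$-vertex graphs with the same $(\lfloor n/2\rfloor+1)$-deck have the same number of connected components.*

The bound is best possible. The path $P_n$ and the disjoint union $C_{\lceil n/2\rceil+1}\sqcup P_{\lfloor n/2\rfloor-1}$ have the same $\lfloor n/2\rfloor$-deck [14].

In statistical terms, for large $n$, the number of components is identifiable from the distribution of a uniformly sampled $\ell$-vertex induced subgraph if and only if $\ell>n/2$.

## 6 Conclusion

For large graphs, we have found the exact pattern size that determines the number of connected components. Two limitations remain.

**Small graphs.** We have not computed $n_0$, and our constants would make it enormous. The Spinoza–West conjecture for $6\le n<n_0$ is not settled here.

**Finite samples.** The theorem concerns exact counts. Since part of the proof works modulo a prime, it gives no useful bound on the number of samples an estimator needs.

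## 7 Proofs

### 7.1 Proof of Theorem 4

We need one more statement, proved in Section 7.2.

**Proposition 5.** *There is no sequence of pairs $G\equiv H$ on $n\to\infty$ vertices with $n\le2\ell-1$, in which $G$ is connected and $H$ has exactly two components $C,D$ with $\ell-o(n)\le|C|<\ell\le|D|$.*

Suppose that for arbitrarily large $\ell$ there are graphs $G\equiv H$ on at most $2\ell-1$ vertices with $\mathrm{cc}(G)\ne\mathrm{cc}(H)$. Deleting a common component preserves $\equiv$ [14]. Indeed, the count of $F$ in $G\sqcup C$ is its count in $G$ plus terms involving only counts in $C$ and counts of smaller graphs in $G$. So assume there is no common component, and let $n$ be the remaining number of vertices.

The largest component among both graphs has more than $\ell$ vertices. Otherwise it has a copy in the other graph, which is a component by maximality. Thus $\ell<n\le2\ell-1$, and each graph has exactly one component of size at least $\ell$.

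Fix $0<\varepsilon<\delta$. By Proposition 1, all components have more than $\delta n$ vertices. By Proposition 3, those of size at most $\ell-\varepsilon n$ have no thin vertex. If every non-largest component of each graph is that small, Proposition 2 in both directions gives $\mathrm{cc}(G)=\mathrm{cc}(H)$.

So we may assume $H$ has a second component $C$ with $|C|>\ell-\varepsilon n$. Fewer than $\varepsilon n$ vertices remain outside its two largest components, so $\mathrm{cc}(H)=2$.

If $\mathrm{cc}(G)\ge3$, the non-largest components of $G$ have size at most $n-\ell-\delta n\le\ell-\varepsilon n$. Proposition 2 then gives $\mathrm{cc}(G)\le2$, a contradiction. Hence $G$ is connected. As $\varepsilon$ is arbitrary, this contradicts Proposition 5. ∎

### 7.2 Proof of Proposition 5

Suppose such a sequence exists, and put $k=|C|$. Each of $k,\ell,|D|$ is $n/2+o(n)$. A connected set of at most $\ell$ vertices in $G$ extends to one of exactly $\ell>k$ vertices. Therefore
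$$\text{every connected set of at most $\ell$ vertices in $G$ has a copy in $D$.}\tag{2}$$

**Step 1: neighborhoods are small.** Let $\Lambda$ be the maximum of $|N(S)|$ over connected sets $S$ in $G$ or $H$. We claim $\Lambda=o(n)$.

Suppose $|N(S)|\ge\gamma n$ for a fixed $\gamma>0$. Cut a walk around a spanning tree of $S$ into ten equal parts. This gives a connected set $S'$ of at most $n/5+1$ vertices and a set $Y\subseteq N(S')$ of size $\gamma n/10$. Since $|S'\cup Y|\le\ell$, we may assume these sets lie in $G$.

Extend a spanning tree of $S'$ to one of $G$ in which each $y\in Y$ is joined directly to $S'$. The smallest quarter of the branches starting in $Y$ contain at most $n/4$ vertices in total. Outside those branches, choose a subtree of size $\ell-|Y|/8$ containing $S'$. Adding any half of their starting vertices gives $e^{\Omega(n)}$ connected $\ell$-sets in $G$. But $H$ has at most $\binom{|D|}{\ell}=e^{o(n)}$ such sets. This proves the claim.

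The *view* of a tuple is its pattern together with the degrees of its entries in the whole graph. Put $L=\ell-\lceil\sqrt{n\Lambda}\rceil=n/2+o(n)$. Then
$$\text{each view with at most $L$ vertices and $O(1)$ components occurs equally often in $G$ and $H$.}\tag{3}$$
To see this, note that the vertex set $S$ of such a tuple has $|N[S]|\le\ell$. The indicator that its degrees are as prescribed equals
$$\sum_{Y\subseteq Y'\subseteq N(S)}(-1)^{|Y'\setminus Y|}\,\mathbf 1[\text{its degrees within }S\cup Y\text{ are as prescribed}].$$
Summing over tuples gives a combination of pattern counts.

A view containing $B_i(x)$ determines the $i$-type of $x$. Also $|C|,|D|>L$, since otherwise (3) would make one of them a component of $G$.

**Step 2: $G$ has diameter at least $n/20$.** Give each edge $xy$ conductance $1/\max(\deg x,\deg y)$. The Laplacian $\mathcal L$ has spectrum in $[0,2]$. Expanding over sequences of edges expresses $\operatorname{tr}\mathcal L^j$ through connected views on at most $j+1$ vertices.

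With $T_L$ the Chebyshev polynomial, let
$$F(\lambda)=\frac{1-T_L(1-\lambda)}{L^2\lambda}.$$
This has degree $L-1$, with $F(0)=1$ and $0\le F(\lambda)\le2/(L^2\lambda)$ on $(0,2]$.

A vertex outside a geodesic has at most three neighbors on it. So every effective resistance in $G$ is at most $4\operatorname{diam}G+6\Lambda$. The sum of these resistances over unordered pairs is $n\sum_{\lambda\ne0}1/\lambda$. Hence
$$2\le\operatorname{tr}F(\mathcal L_H)=\operatorname{tr}F(\mathcal L_G)\le1+\frac{n(4\operatorname{diam}G+6\Lambda)}{L^2},$$
which gives the claim.

**Step 3: with $\eta=10^{-11}$, every ball of radius $\eta n$ has fewer than $(1/2-\eta)n$ vertices.** Suppose this fails at $z\in G$, and let $\theta\in\{10^{-2},10^{-5},10^{-11}\}$.

Along a geodesic of length $\theta n$ from $z$ there are $1/(3\theta)$ disjoint balls of radius $\theta^2n$. One of them has at most $3\theta n$ vertices. Take this ball, the geodesic, and the first $(1/2-5\theta)n$ vertices in breadth-first order from $z$. By (3), the view of this connected set occurs in $C$ or in $D$.

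That component has diameter at least $\theta^2n$, because of the ball. All but $(5\theta+o(1))n$ of its vertices lie in a ball of radius $\eta n$, so its diameter is at most $8\theta n$. The three intervals $[\theta^2n,8\theta n]$ are disjoint, but there are only two components. This is a contradiction.

The bound also holds in $H$, since a breadth-first prefix of a violating ball has a copy in $G$. Consequently $G,C,D$ have radius greater than $\eta n$. By (3), $G$ and $H$ have the same multiset of $\eta n$-types.

**Step 4: there are no tripods of linear size.** Fix $0<\gamma<\eta/3$. Suppose $G$ has a $U$-tripod with center $z$, where $U=\gamma n$. Call distance from $z$ *level*. The tripod gives three geodesic arms of length $U$ from $z$. Vertices of level at least $U/4$ on different arms are at least $U/4$ apart.

*Three separated branches.* Let $G_t$ be the subgraph induced on levels at least $t$. Call a component of $G_t$ *deep* if it reaches level $U$. For $t\le U/2$, the number of deep components is nondecreasing in $t$ and at most $2/\gamma$. With $w=\gamma^2n/2000$, it is therefore constant on some interval $[t,t+100w]\subseteq[U/4,U/2]$.

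Put $A_0=B_{t+10w}(z)$. Each deep component of $G_t$ contains a unique deep component $Q$ of $G_{t+100w}$. Form the following sets.

- For each $Q$, choose a geodesic from $z$ into $Q$, using an arm if possible. Take $Q$ together with the part of this geodesic at levels at least $t+10w$.
- For each unused arm, take its segment between levels $t+10w$ and $t+20w$.

There are at least three such sets. They are connected, meet $A_0$, reach level $t+20w$, and are pairwise at least $20w$ apart. Group them into three nonempty families with unions $A_1,A_2,A_3$. These unions cover all levels at least $U$.

*An experiment, run on either graph.* Sample $q$ uniform vertices $x_1,\dots,x_q$, where $q$ is a large constant depending on $\gamma$. Choose four random lists $I_0,\dots,I_3$, each consisting of distinct indices.

Explore the balls $B_{3w}(x_i)$, $i\in I_0$, in order, by breadth-first search with neighbors in random order. Give up if a center other than the first has not been reached when its turn comes, or if more than $(1/2-\eta)n$ vertices are reached. Otherwise the result is a connected set $T_0$.

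Separately for $j=1,2,3$, continue from $T_0$ with the list $I_j$, stopping at an unreached center or at the end of the list. Let $E_j$ be the sequence of new vertices found. Each continuation ignores the other two.

Put $\tau=L-q-|T_0|\ge\eta n/2$, and choose nonnegative integers $v_1+v_2+v_3=\tau$ uniformly. The experiment *succeeds* if the prefixes of $E_1,E_2,E_3$ of these lengths exist and are pairwise disjoint.

A successful outcome involves at most $L$ vertices, and its probability depends only on their view. By (3), the success probability is the same in $G$ and $H$.

*In $G$ it is bounded away from zero.* With probability bounded below in terms of $\gamma$, the following hold:

- every vertex is within $w$ of a sampled vertex;
- each $I_j$ lists exactly the sampled vertices within $w$ of $A_j$, in an order that never stops the exploration.

Such orders exist because $A_0$ and each $A_0\cup A_j$ are connected. Then $T_0\subseteq B_{t+14w}(z)$, which is small enough by Step 3. The sequences $E_j$ are disjoint, and each has at least $w$ terms. By Step 3, their total length is at least $(1/2+\eta)n\ge\tau+\eta n/2$. So a constant fraction of the triples $v$ succeed.

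*In $H$ it is $o(1)$.* Fix all choices except $v$. For $i<j$, let $\mathcal D_{ij}$ consist of the pairs $(v_i,v_j)$ for which both prefixes exist and are disjoint. This set is closed under decreasing either coordinate.

Put $h=|D|-L+q=o(n)$. All explored vertices lie in one component, so there is no room for disjoint prefixes of lengths $v_1+h,v_2+h,v_3+h$. Success thus implies, for some $i<j$,
$$(v_i,v_j)\in\mathcal D_{ij},\qquad(v_i+h,v_j+h)\notin\mathcal D_{ij}.$$
Each diagonal contains at most $h$ such pairs. The success probability is therefore at most $3(2\tau+1)h/\binom{\tau+2}2=o(1)$.

This contradiction excludes the tripod. A $U$-tripod is visible in the $2U$-type of its center, so $H$ has none either. Since $\gamma$ is arbitrary, there is $u=o(n)$ such that neither graph has a $u$-tripod. By Lemma 3, each of $G,C,D$ has a spine. By Step 3, each spine has length at least $2\eta n-o(n)$.

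**Step 5: few vertices lie off the spines.** Let $F\in\{C,D\}$ and fix $\gamma>0$. We claim that only $o(n)$ vertices off the spine of $F$ project to points at least $\gamma n$ from its ends. For a cyclic spine, this means all vertices off the spine.

Suppose not, and define projection by a breadth-first forest rooted at the spine. Since $|F|-L=o(n)$, some arc of length $o(n)$ in this part of the spine carries at least $|F|-L$ off-spine vertices. Delete exactly that many, leaves first, and let $z$ lie on the arc.

The remaining set is connected, so its view occurs in $G$. Every edge of $G$ leaving this copy starts within $o(n)$ of $z$. By Step 3, some vertex outside the copy is more than $\eta n$ from $z$.

Let $\rho=\min(\gamma,\eta)n/4$. Take the point at distance $\rho$ from $z$ on a geodesic to that vertex. Also take the two points $\rho$ steps from $z$ along the copied spine. In $G$, these three points are at distance $\rho+o(n)$ from $z$ and pairwise at distance $2\rho+o(n)$. Projecting them to the spine of $G$, a path or cycle, shows that this is impossible.

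**Step 6: $D$ has an isometric cycle longer than $\ell$.** Let $\rho=\eta n/10$. Call $v$ *terminal* if no two vertices at distance $\rho$ from $v$ are more than $\rho$ apart.

A graph with a cyclic spine has no terminal vertex. With a path spine, both ends are terminal, and every terminal vertex projects within $\rho+o(n)$ of an end. Hence
$$\sum_{v\text{ terminal}}\frac1{\#\{\text{terminal vertices in }B_{2\rho}(v)\}}$$
counts the ends of the spines. Each summand depends only on the $4\rho$-type of $v$, so the sums for $G$ and $H$ agree. Thus $C$ or $D$ has a cyclic spine.

Suppose $D$ has a path spine. Then $C$ has a cyclic spine, of length $k-o(n)$ by Step 5. As $C$ has a copy in $G$, (2) gives a cycle in $D$ through all but $o(n)$ vertices. Measure distance from one end of the spine of $D$. The cycle has at least two vertices at each distance in the middle third of the range, and one of them is off the spine. This contradicts Step 5.

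So $D$ has a cyclic spine $Z$, of length $g=|D|-o(n)$.

Next we show that $G$ has no cycle $Z'$ of length $n/2+o(n)$. Balls of radius $n/5$ in $D$ have at most $2n/5+o(n)$ vertices. Applying (2) to breadth-first prefixes gives the same bound in $G$. Such a ball centered on $Z'$ therefore has only $o(n)$ vertices off $Z'$.

Three of these balls cover everything within $n/10$ of $Z'$. But $G$ is connected, so at least $n/10$ vertices off $Z'$ lie within that distance. Thus $Z'$ cannot exist. It follows that $g\ge\ell+1$ and that $C$ is not a cycle.

**Step 7: the exact count.** Let $r=\ell-k$ and $e=|D|-g$. The hypothesis $n\le2\ell-1$ gives
$$0\le e\le(2\ell-1-k)-(\ell+1)=r-2.\tag{4}$$

We first show that *every tree $T\subseteq D$ contains a path with at least $|T\cap Z|$ vertices*. Root $T$ on $Z$ and give the root height $0$. Give each other vertex of $T\cap Z$ the height of its nearest ancestor on $Z$, plus the shortest signed displacement along $Z$ from that ancestor. Each displacement has absolute value at most $e+1=o(n)$.

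Suppose the path in $T$ between two vertices of $Z$ has no inner vertex on $Z$. Then one is the nearest $Z$-ancestor of the other, or they have the same nearest $Z$-ancestor. Either way their height difference is their shortest signed displacement. As $Z$ is isometric, this is at most the length of the path. Hence all height differences are bounded by distances in $T$. The heights are distinct integers, so the path between the extreme ones is long enough.

We now claim that every copy $S$ of $C$, in either graph, has $|N(S)|\le r$.

*Suppose $C$ is not a path.* It then has a vertex of degree at least three, and so a spanning tree that is not a path. If $|N(S)|\ge r$, attach $r$ neighbors to this tree as leaves. The resulting $\ell$-vertex tree occurs in $D$ and has no path with $k+2$ vertices. But by (4) it has at least $\ell-e\ge k+2$ vertices on $Z$, a contradiction.

*Suppose $C$ is a path.* For $S\subseteq D$, the statement about trees gives $|N[S]|\le k+2+e\le\ell$. For $S\subseteq G$, the set $N[S]$ has diameter at most $k+1$. So the same bound follows once we find a geodesic in $G$ missing at most $e$ vertices.

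We may assume $G$ is not itself a path. Applying (3) to the two ends of $C$ shows that $G$ has two disjoint pendant paths, each with $L$ vertices of degrees $1,2,\dots,2$. The rest of $G$ is a connected set $J$ of size $o(n)$. It contains a vertex of degree at least three, and exactly two edges leave it. Its view must therefore occur in $D$.

The cycle $Z$ either avoids this copy of $J$, or crosses it once along a shortest path between the two attachment vertices. In both cases, at most $e$ vertices of $J$ lie off such a shortest path. Adding the two pendant paths gives the required geodesic.

This proves the claim. Now apply (1) with $P(x)=\prod_{j=1}^r(1-x/j)$. It shows that $G$ has a component isomorphic to $C$, contradicting connectedness. ∎

## Appendix A: Proofs

### A.1 Proof of Lemma 2

We apply Lemma 1 twice, in the spirit of the approximation of bounded-width formulas in [12].

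Label the vertices by a uniformly random bijection with $[n]$. Implement each step by an independent random ordering of $[n]^2$, returning the first allowed pair. Fix these orderings and the procedure's own randomness.

There are at most $(n^2+1)^T$ possible sequences $y$ of replies. A sequence occurs exactly when its pattern is consistent with the procedure and no pair *violates* it. Here $(v,w)$ violates $y$ if it is allowed at some step where it precedes the reply, or where the reply is "none". This depends only on the labelled graph induced on $y,v,w$.

Let $\chi_v$ indicate that no pair $(v,w)$ violates $y$. Take $t=4T\log n$ in Lemma 1. Then $\prod_v\chi_v$ is within $e^{-t}$ of $P(n-\sum_v\chi_v)$, which has degree $d=O(n/\log^3n)$. This polynomial is bounded by $1$ on $\{0,1\}^n$. So its multilinear coefficients have absolute value at most $2^d$, and their absolute sum is at most $n^{2d}$.

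A monomial $\prod_{v\in J}\chi_v$ indicates that the number of $w$ forming a violating pair with some $v\in J$ is zero. Approximate it by Lemma 1 with parameter $t+2d\log n$, which needs degree $O(n/\log n)$.

The indicator of $y$ is now within $2e^{-t}$ of a sum of terms, each depending on the graph induced on a fixed set of $o(n)$ labels. Multiplied by the output, each term has the same expectation in $G$ and $H$. The total discrepancy is at most $4(n^2+1)^Tn^Te^{-t}=o(1)$. ∎

### A.2 Proof of Proposition 2

Run the following procedure on either graph.

1. Draw $\sqrt n$ uniform vertices, test each for thinness by breadth-first search, and *mark* the thin ones. This takes $O(n^{3/4}K)$ steps.
2. Draw $n/\log^8n$ further uniform vertices. These and the marked vertices are the *centers*. Each center starts a group. Each non-center adjacent to a center joins the group of the first such center.
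3. Merge the groups of all marked vertices. While some edge joins two different groups, draw one and merge those groups.

Contract each group and delete loops, obtaining a multigraph $\Gamma$. It has at most as many components as the original graph. It has exactly as many if all thin vertices lie in one component.

With probability $1-O(n^{-2})$, every ungrouped vertex has degree at most $3\log^9n$. Each edge of $\Gamma$ has an ungrouped endpoint, so $\Gamma$ then has at most $3n\log^9n$ edges.

A geodesic of length $4n/K$ contains at most $3n/K$ vertices that are not thin. Indeed, their $R_*$-balls each have more than $KR_*$ vertices, and any vertex lies in at most $2R_*+1$ of these balls. So, with probability $1-O(n^{-2})$, every vertex from which such a geodesic starts is within $4n/K$ of a marked vertex. Every component of $\Gamma$ then has diameter $O(n/K)$.

Let $W$ be the simple random walk matrix of $\Gamma$, holding at isolated vertices. The spectral gap of a connected multigraph is at least $1/(2|E|\operatorname{diam})$ [3, Lemma 1.9]. On the above events, all eigenvalues of $W$ other than $1$ therefore lie in $[-1,1-\alpha]$, where $\alpha=c\log^{21}n/n^2$ and $c>0$ is absolute.

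A rescaled Chebyshev polynomial $P(x)=\sum_{j\le m}a_jx^j$ of degree $m=O(\alpha^{-1/2}\log n)\le n/\log^9n$ satisfies
$$P(1)=1,\qquad|P|\le n^{-2}\text{ on }[-1,1-\alpha],\qquad|P|\le1\text{ on }[-1,1],\qquad\sum_j|a_j|\le e^{O(m)}.$$
Hence $\mathbb E\operatorname{tr}P(W)=\mathbb E\,\mathrm{cc}(\Gamma)+o(1)$.

To finish the procedure, draw a uniform vertex $x$. Output $0$ unless $x$ is ungrouped or is the first center of its group. In those cases, run the walk $X_0,\dots,X_m$ from $x$ and output $n\sum_ja_j\mathbf 1[X_j=X_0]$. A walk step is one step of the procedure, because group membership is determined by equality and adjacency with the centers.

The expected output is $\mathbb E\operatorname{tr}P(W)$. This is $\mathrm{cc}(G)+o(1)$ on $G$ and at most $\mathrm{cc}(H)+o(1)$ on $H$. Lemma 2 completes the proof. ∎

### A.3 Proof of Lemma 3

Let $P$ be a geodesic of maximum length $d$, with ends $a,b$. As there is no $u$-tripod, every vertex at distance exactly $u$ from $P$ is within $2u$ of $a$ or $b$. We may assume that some vertex $w$ is more than $10u$ from $P$.

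Follow a geodesic from $w$ to $b$ until it first comes within $u$ of $P$, at $w_b$. If $w_b$ were within $2u$ of $a$, then $\operatorname{dist}(w,b)>9u+d-2u>d$. So $w_b$ is within $2u$ of $b$. Define $w_a$ likewise. Following $P$ and returning through $w_b,w,w_a$ gives a closed walk.

Let $z$ be the vertex of $P$ at distance $\lfloor d/2\rfloor$ from $a$, and let $B=B_{10u}(z)$. This connected set contains no vertex at distance exactly $u$ from $P$, so all its vertices are closer than that. Call an edge inside $B$ *special* if its ends have distances $\lfloor d/2\rfloor$ and $\lfloor d/2\rfloor+1$ from $a$. Special edges lie in $B_{2u}(z)$, and our closed walk uses exactly one.

Let $Z$ be a shortest cycle with an odd number of special edges. It is isometric, since a shortcut would split it into two shorter closed walks, one of them with an odd number. The special edges form a cut of $B$, so $Z$ must leave $B$. Its length is therefore at least $16u$.

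Every vertex of $Z$ is now the midpoint of a geodesic of length $2u$ along $Z$. A vertex at distance $u$ from $Z$ would give a tripod, so every vertex is within $u$ of $Z$. ∎

### A.4 Proof of Proposition 3

Let $X=G\sqcup H$, with adjacency matrix $A$. We may assume $C$ is a component of $X$. An *embedding* $\phi$ is an isomorphism from $C$ onto an induced subgraph of $X$. It is *closed* if its image is a component, and *open* otherwise.

**Signatures.** For $c\in C$, let $\lambda_{c,i}(\phi)$ count the vertices outside the image that are adjacent to $\phi(B_i(c))$. Let $d(c)=d_\phi(c)$ be the least $i$ with $\lambda_{c,i}>0$, or $\infty$ if $\phi$ is closed. Thus $d(c)$ is the distance from $c$ to the nearest vertex whose image has an outside neighbor.

For $i\le d(c)$, induction shows that $\phi$ maps $B_i(c)$ onto $B_i(\phi(c))$. So $c$ and $\phi(c)$ have the same $i$-type.

For $x\in X$, let $i$ be the least index for which $j=b_{i+1}(x)-b_{i+1}(c)$ is nonzero. If it exists and $j>0$, call $(i,j)$ the *signature* of $(c,x)$, and $j$ its *value*. For every open embedding,
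$$(c,\phi(c))\text{ has signature }\big(d(c),\lambda_{c,d(c)}\big).\tag{5}$$
The *factor* of a signature is $1-\lambda_{c,i}/j$. It vanishes on every open embedding with $\phi(c)=x$, and equals $1$ when $d(c)>i$.

**Tests.** Fix a set of roots $Y\subseteq V(C)$ and a prime $p>n^{0.9}$. A *test* is a polynomial over $\mathbb F_p$ in the quantities $\lambda_{c,i}$ and $A^j(\phi(c),\phi(c'))$, with $c,c'\in Y$. Its *cost* is its degree when these have weights $1$ and $j$ respectively.

A monomial of cost $t$ counts extensions of $\phi$ by at most $t$ vertices. If $t\le\varepsilon n$, its sums over embeddings into $G$ and into $H$ are equal integers. The monomial is invariant under the automorphisms of $C$ fixing $Y$ pointwise, which act freely on embeddings. So the sums over orbits are also equal integers.

Let $\iota(Y)$ be the index of this subgroup in $\operatorname{Aut}C$. Each component isomorphic to $C$ contributes $\iota(Y)$ orbits, and there are fewer than $p$ such components. It therefore suffices to find
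$$\begin{gathered}\text{a test of cost at most }\varepsilon n\text{ that equals $1$ on closed embeddings}\\\text{and $0$ on open ones, with }p\nmid\iota(Y).\end{gathered}\tag{6}$$

**Parameters.** Let $J(x)$ be the least $i$ with $b_{i+1}(x)>\sqrt n$, or $\infty$ if there is none. For $a=n^{10^{-3}\cdot100^{-s}}$ with $s=0,\dots,\lceil200/\varepsilon\rceil$, the intervals $[\sqrt a,a^{21}]$ are disjoint. Choose $a$ so that its interval contains $J(x)$ for at most $\varepsilon n/100$ vertices. Put
$$Q=a^2,\qquad m=a^9,\qquad R=a^{20},\qquad M=22KR.$$

Choose $p$ uniformly among the primes in $[n/a,2n/a]$. There are at least $n/(2a\log n)$ of them. An integer in $[1,n^s]$ is divisible by at most $2s$ of them. In particular, with probability $1-o(1)$, $p$ divides no member of a given list of $O(n/a^2)$ integers in $[1,n]$. We will impose a bounded number of conditions on $p$, each holding with probability $1-o(1)$.

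**A test up to radius $\rho$.** Suppose $\sqrt a\le\rho\le R$ and $b_\rho(c)\le M$. Using Fermat's theorem as in [13], define
$$f_{c,\rho}=\prod_{i<\sqrt a}\big(1-\lambda_{c,i}^{p-1}\big)\prod_{(i,j)}\big(1-\lambda_{c,i}/j\big).$$
The second product is over distinct signatures of pairs $(c,x)$ with $\sqrt a\le i<\rho$ and $p\nmid j$. At most $R\sqrt n$ of these have $j\le\sqrt n$. The rest have $i=J(x)$. So the cost is at most $\varepsilon n/100+o(n)$.

If $d(c)\ge\rho$, then $f_{c,\rho}=1$. If $d(c)<\rho$, then by (5) it vanishes unless $\phi(c)$ is *exceptional*, meaning that its signature has $i<\rho$ and $p\mid j$. An exceptional vertex $x$ has $i=J(x)$ and
$$p\mid b_{i+1}(x)-b_{i+1}(c),\qquad1\le b_{i+1}(c)\le M.\tag{7}$$

**Removing a small exceptional set $E$.** Suppose more than $|E|^2$ vertices $c_i$ have distinct positive distances $d_i$ from $c$. Suppose also that $p$ does not divide the number of geodesics from $c$ to any $c_i$.

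By linear dependence, some nonzero polynomial $h(x)=\sum_i\alpha_ix^{d_i}$ over $\mathbb F_p$ has $h(A)=0$ on $E\times E$. Choose $i$ with $d_i=\deg h$. Only the leading term contributes at $(c,c_i)$, so after rescaling,
$$h(A)(\phi(c),\phi(c_i))=\begin{cases}1&\text{if }d(c)\ge d_i,\\0&\text{if }\phi(c),\phi(c_i)\in E.\end{cases}\tag{8}$$

Now follow a geodesic from a thin vertex of $C$, taking points at spacing $5R$ up to distance $R_*/2$. Their $2R$-balls are disjoint and have total size at most $KR_*$. So at least $n^{1/5}$ of these points $w$ have $b_{2R}(w)\le M$. Call them *sites*. Call a vertex *rare* if at most $n/Q$ vertices of $X$ share its $R$-type.

**Case 1: every site is within $R$ of a rare vertex.** Choose such vertices $c_0,c_1,\dots$, one for each site, in order. Their distances from $c_0$ are distinct and at most $R_*$, and each has $b_R\le M$.

Let $E$ be the set of vertices exceptional for some $f_{c_i,R}$. By (7), $\mathbb E|E|=O(Ma\log n)$, so we may require $|E|\le a^2M$. We also require that $p$ divide none of the geodesic counts from $c_0$ to $c_i$, and none of the indices $\iota(\{c_0,c_i\})\le n^2$. This excludes $O(\sqrt n)$ primes.

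Call $c_i$ *clean* if $p$ divides no signature value of a pair $(c_i,x)$ with $x$ of the same $R$-type. By rarity, each $c_i$ is clean with probability $1-o(1)$. Require that $c_0$ and half of the others be clean.

For clean $c$, let $F_c$ be $f_{c,R}$ times the factors of those at most $n/Q$ signatures. It equals $1$ on closed embeddings. It vanishes on open ones unless $\phi(c)\in E$.

Since $|E|^2=o(n^{1/5})$, we can apply (8) to $c_0$ and the other clean vertices. The test $F_{c_0}F_{c_i}\,h(A)(\phi(c_0),\phi(c_i))$ satisfies (6).

**Case 2: some site $w$ has no rare vertex in $B_R(w)$.** Fewer than $2Q$ distinct $R$-types occur in this ball. Choose $s\le2Q$ such that $B=B_s(w)$ and $B_{s+1}(w)$ contain the same set of $R$-types.

For $i\le R$, let $U_i$ be the set of vertices of $X$ whose $i$-type occurs in $B$. These vertices have $b_i\le M$, and the choice of $s$ gives $N[U_{i+1}]\subseteq U_i$.

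The sets $U_i$ decrease with $i$, while the number of $i$-types in $B$ increases fewer than $2Q$ times. Averaging over disjoint intervals gives $\rho\in[R/2,R-1]$ such that:

- the number of $i$-types in $B$ is constant for $\rho-2m\le i\le\rho+1$;
- the set $W=U_{\rho-2m}\setminus U_{\rho+1}$ has size $O(nm/R)=O(n/a^{11})$.

It follows that
$$c\in U_{i+1}\ \text{ and }\ d(c)=i\in[\rho-2m,\rho]\quad\Longrightarrow\quad\phi(c)\in W.\tag{9}$$
Indeed, $\phi(c)$ has the same $i$-type as $c$ but a different $(i+1)$-type. By the first property it cannot lie in $U_{i+1}$.

Let $E$ be the set of vertices exceptional for some $f_{c,\rho-m}$ with $c\in C\cap U_{\rho-m}$. For each $x$, the term $b_{i+1}(c)$ in (7) now takes fewer than $2Q$ values. So we may require $|E|\le a^4$.

For each $c\in C\cap U_\rho$, fix a geodesic $c,c_1,\dots,c_m$. It lies in $U_{\rho-m}$. Over all $c$ and $i$, the geodesic counts from $c$ to $c_i$ take at most $2QM$ values, each at most $n^m$. Require that $p$ divide none of them. As $m>|E|^2$, (8) gives a test
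$$g_c=f_{c,\rho-m}\,f_{c_i,\rho-m}\,h(A)(\phi(c),\phi(c_i)).$$
It equals $1$ if $d(c)\ge\rho$ and $0$ if $d(c)<\rho-2m$. Its cost is at most $\varepsilon n/50+o(n)$.

**Case 2a: $C\not\subseteq U_{\rho+1}$.** Since $C$ is connected and $w\in U_{\rho+1}$, some $c\in C$ lies in $U_\rho\setminus U_{\rho+1}$. Consider an open embedding with $d(c)\ge\rho-2m$.

- If $d(c)<\rho$, then $\phi(c)\in W$ by (9).
- If $d(c)>\rho$, then $\phi(c)\in W$, because it has the $(\rho+1)$-type of $c$.
- If $d(c)=\rho$, then either $\phi(c)\in W$, or $\phi(c)\in U_{\rho+1}$ and the signature value is at most $M$.

So at most $|W|+M$ signatures occur. Require that $p$ divide none of their values and none of the indices $\iota(\{c,c_i\})$. Multiplying $g_c$ by their factors gives (6).

**Case 2b: $C\subseteq U_{\rho+1}$.** Take $Y=V(C)$. All degrees in $C$ are less than $p$, so an automorphism of order $p$ cannot fix a vertex. Thus $p\nmid|\operatorname{Aut}C|$ once we require that $p$ not divide the size of the orbit of $w$.

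The signatures with $i\le\rho$ of pairs in $C\times W$ have at most $2Q|W|$ values. Require that $p$ divide none of them. For each $c$, multiply $g_c$ by the factors of its signatures with $x\in W$ and $i<\rho$, or with $x\in W$ and $i\le\rho$. By (9), this shows that
$$\mathbf 1[d(c)\ge\rho]\ \text{ and }\ \mathbf 1[d(c)>\rho]\ \text{ are tests of cost at most }\varepsilon n/40.\tag{10}$$

*The graph $C$ has a spine.* We use a volume argument as in [1]. Let $\beta(s)=\min_{c\in C}b_s(c)$. Packing disjoint balls along a geodesic in $B_{2R}(w)$ gives $s\le\beta(s)\le66Ks$ for $1\le s\le R$. Every $\rho$-type in $C$ occurs within $2Q$ of $w$, so for $s+4Q\le\rho$,
$$\max_{c\in C}b_s(c)\le b_{s+2Q}(w)\le\beta(s+4Q).$$

Suppose $Q\le s\le a^3$ and there is a $100s$-tripod. Its arms carry $147$ disjoint $s$-balls, all within $101s$ of the center. Hence $\beta(105s)\ge147\beta(s)$, so $\beta(s)/s$ grows by a factor of at least $1.4$.

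Starting from $s=Q$, this can happen only $O(\log K)$ times in succession. So there is no $u$-tripod for some $u\le QK^{O(1)}\le a^3$, and Lemma 3 gives a spine. Every ball of radius $100u$ in $C$ has at most $a^4$ vertices.

*Clusters have small boundary.* Given $\phi$, call $c$ *good* if $d(c)>\rho$. A *cluster* is a component of the subgraph of good vertices. Every outside neighbor $v$ of a cluster has $d(v)=\rho$.

Call a spine vertex a *wall* if no good vertex projects within $21u$ of it. Adjacent vertices project at most $21u$ apart. So a cluster with an outside neighbor projects into one maximal wall-free interval of the spine.

If $d(v)=\rho$, move $50u$ steps in the direction of decreasing $d$, reaching $v'$. Then $\pi(v')$ is a wall within $70u$ of $\pi(v)$. Therefore all outside neighbors of a cluster lie within $100u$ of the two ends of its interval. There are at most $2a^4$ of them.

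By (9), $\phi$ maps these neighbors into $W$. Hence it maps the cluster onto an entire component $P$ of $X[U_{\rho+1}]$, with $|N(P)|\le2a^4$.

*Testing a geodesic.* For a geodesic $c_0,\dots,c_s$ in $C$,
$$\mathbf 1[\text{all }c_i\text{ good}]=\mathbf 1[c_0\text{ good}]-\sum_{i=1}^s\mathbf 1[c_0,\dots,c_{i-1}\text{ good},\ d(c_i)=\rho].\tag{11}$$

Fix $i$. Consider the embeddings with $d(c_i)=\rho$ and $c_{i-1}$ good, but with some earlier vertex not good. For each, let $j$ be the largest such earlier index and let $t=\lambda_{c_j,\rho}$. By (5) and (9), $t$ is a signature value that $p$ does not divide. The $i$-th summand of (11) equals
$$\mathbf 1[d(c_i)=\rho]\;\mathbf 1[c_{i-1}\text{ good}]\;\prod_{(j,t)}\big(1-\lambda_{c_j,\rho}/t\big),$$
where the product is over all pairs $(j,t)$ that arise in this way.

To count these pairs, let $P$ be the image of the cluster containing $c_{i-1}$, and put $z=\phi(c_i)$ and $z'=\phi(c_j)$. Any $z$–$z'$ path with interior in $P$ pulls back to $C$. So $i-j$ is the minimum length of such a path. Thus $(z,P,z')$ determines $j$, and then $t=b_{\rho+1}(z')-b_{\rho+1}(c_j)$.

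There are at most $|W|$ choices of $z$, at most $a^4$ components $P$ adjacent to it, and at most $2a^4$ choices of $z'\in N(P)$. So the product has $O(n/a^3)$ factors. The cost of a sum is the maximum cost of its terms. By (10), the indicator (11) is therefore a test of cost at most $\varepsilon n/10$.

Finally, $\rho\ge10u$, so an embedding is closed exactly when every spine vertex is good. The spine is covered by two geodesics. The product of their tests satisfies (6). ∎
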